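# Worst-case accuracy of expectation propagation for log-concave models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the normalising constant $Z_{\rm EP}$ returned by expectation propagation (EP) can be from the true normalising constant $Z$. EP is often very accurate, but it is known to fail badly on some Gaussian probabilities over polyhedra, and the size of this failure has not been quantified. We determine it for a Gaussian prior on $\mathbb R^d$ and arbitrary log-concave factors. With $n\ge d$ scalar factors, every EP fixed point satisfies
$$e^{-d/2}\le Z/Z_{\rm EP}\le\big(C\log(en/d)\big)^{d/2}$$
for a universal constant $C$. The upper bound is attained up to the value of $C$, and the exponent in the lower bound is optimal up to a constant factor. The bounds require no smoothness and no condition on the data. They extend to factors of any dimension and hold with $d$ replaced by the effective number of parameters.

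## 1 Introduction

The normalising constant, or evidence, of a posterior distribution is needed to compare models, to tune hyperparameters and to evaluate multivariate Gaussian probabilities. Expectation propagation (EP; Opper and Winther, 2000; Minka, 2001) approximates it by replacing each non-Gaussian factor with a Gaussian one chosen by moment matching.

In Gaussian process classification the resulting estimate $Z_{\rm EP}$ is among the most accurate available (Kuss and Rasmussen, 2005; Nickisch and Rasmussen, 2008). Unlike the estimate given by variational inference, however, it is not a bound on $Z$ by construction. Cunningham et al. (2011) applied EP to Gaussian probabilities of polyhedra, a log-concave problem, and found that its answer "can be almost arbitrarily wrong". They also pointed out the difficulty of making any quantitative statement about its quality without experiments.

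The available theory concerns posteriors which are close to Gaussian. Dehaene and Barthelmé (2015) show that, in one dimension and for $n$ strongly log-concave factors with bounded higher derivatives, the EP mean has error $O(n^{-2})$. Dehaene and Barthelmé (2018) study the large data limit, and Opper et al. (2013) give a cumulant expansion of $Z/Z_{\rm EP}$. These results do not bound the error for hard constraints or for arbitrary data in high dimension. For the Bethe approximation, the discrete counterpart of EP, worst-case guarantees are known for log-supermodular models (Ruozzi, 2012) and for the permanent (Gurvits, 2011; Anari and Rezaei, 2019).

In this work we obtain such a guarantee for EP on all log-concave models with a Gaussian prior. Section 2 states the bounds and shows that they have the right order. Section 3 describes the convexity structure behind them. We contribute the following:

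- EP overestimates $\log Z$ by at most half the effective number of parameters $d_{\rm eff}$, however many factors there are. A computable refinement of this bound vanishes as the tilted distributions become Gaussian (Proposition 1).
- EP underestimates $\log Z$ by at most $\frac12d_{\rm eff}\log\log(eD/d_{\rm eff})+O(d_{\rm eff})$, where $D$ is the total dimension of the factors. The leading term is sharp, including its constant (Proposition 2 and Example 2).
- The error of the EP mean, measured in posterior standard deviations, satisfies a similar bound (Proposition 3).

**Notation.** We identify distributions with their densities. In any dimension, $\gamma$ is the standard Gaussian distribution and $G\sim\gamma$ is independent of all other variables. In dimension one, $\phi$ and $\Phi$ are its density and distribution function. A distribution is isotropic if it has mean $0$ and covariance $I$. We write $\mathcal H(p)$ for differential entropy and $\mathcal H(\Sigma)=\mathcal H(I)+\frac12\log\det\Sigma$ for the entropy of $\mathcal N(0,\Sigma)$. The Euclidean and Frobenius norms are $|\cdot|$ and $\|\cdot\|$. The letters $C,c$ denote positive universal constants whose values may change between occurrences.

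## 2 The EP evidence for log-concave models

We consider targets of the form
$$\pi(x)=\frac1Z\,\mu_0(x)\prod_{i=1}^ne^{-V_i(B_ix)},\qquad x\in\mathbb R^d.$$

**Assumption 1.** The prior $\mu_0=\mathcal N(m_0,\Sigma_0)$ is non-degenerate, each $B_i\in\mathbb R^{k_i\times d}$ has rank $k_i$, each $V_i:\mathbb R^{k_i}\to(-\infty,\infty]$ is convex and lower semicontinuous, and $Z>0$.

This covers probit, logistic, softmax and Poisson likelihoods, Laplace factors and indicators of convex sets. The factors are also called sites.

**Definition 1.** Polynomials $\ell_i:\mathbb R^{k_i}\to\mathbb R$ of degree at most two form an *EP fixed point* if
$$q(x)\propto\mu_0(x)\prod_ie^{-\ell_i(B_ix)}\qquad\text{and the cavities}\qquad q_{-i}(x)\propto q(x)e^{\ell_i(B_ix)}$$
are non-degenerate Gaussians, and each tilted distribution $p_i(x)\propto q_{-i}(x)e^{-V_i(B_ix)}$ has the same mean $m_q$ and covariance $\Sigma_q$ as $q$. The EP evidence is
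$$Z_{\rm EP}=\mathbb E_{\mu_0}\Big[\prod_ie^{-\ell_i(B_ix)}\Big]\prod_i\mathbb E_q\big[e^{(\ell_i-V_i)(B_ix)}\big].$$

Our bounds involve
$$d_{\rm eff}=d-\operatorname{tr}(\Sigma_0^{-1}\Sigma_q),\qquad D=\sum_ik_i,\qquad\eta=\sum_i\mathrm{KL}(p_i\|q).$$
The first quantity is the usual effective number of parameters, and $0\le d_{\rm eff}<\min(d,D)$ (Section 3.1). The last measures how far the tilted distributions are from Gaussian. It requires only integrals of dimension $k_i$, as EP itself does.

### 2.1 Overestimation

**Proposition 1.** *Under Assumption 1, every EP fixed point satisfies*
$$\log Z_{\rm EP}-\log Z\le\min\Big\{\frac{d_{\rm eff}}2,\ \sqrt{\eta\,d_{\rm eff}}\Big\}.$$

The proof, given in Appendix B.1, applies the Gaussian correlation inequality to tempered versions of the factors. Subtracting the right-hand side from $\log Z_{\rm EP}$ gives a certified lower bound on $\log Z$. This bound remains finite under hard constraints, for which the Gaussian evidence lower bound equals $-\infty$.

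A correction of order $d_{\rm eff}$ cannot be avoided.

**Example 1.** Let $t=0.6$. The standard Gaussian conditioned on $[-t,\infty)$ has mean $\kappa=\phi(t)/\Phi(t)\approx0.4591$ and variance $\lambda=1-\kappa(t+\kappa)\approx0.5137$. Put $a=(t+\kappa)/\sqrt\lambda$. Take the prior $\mathcal N(0,(2\lambda-1)^{-1})$ and the factors $\mathbf 1\{x\ge-a\}$ and $\mathbf 1\{x\le a\}$.

For $\ell_{1,2}(x)=(1-\lambda)x^2/2\mp\sqrt\lambda\kappa x$ we have $q=\gamma$ and
$$p_1(x)=p_2(-x)=\frac{\sqrt\lambda\,\phi(\sqrt\lambda x+\kappa)}{\Phi(t)}\mathbf 1\{x\ge-a\}.$$
Both tilted distributions are isotropic, so this is a fixed point. Moreover
$$\frac Z{Z_{\rm EP}}=\int\frac{p_1p_2}\phi=\frac{\lambda e^{-\kappa^2}\phi(0)}{\Phi(t)^2}\int_{-a}^ae^{-(2\lambda-1)x^2/2}dx\le\frac{2a\lambda e^{-\kappa^2}\phi(0)}{\Phi(t)^2}<0.932.$$
The product of $d$ copies of this model has $\log Z_{\rm EP}-\log Z\ge0.07\,d\ge0.07\,d_{\rm eff}$.

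### 2.2 Underestimation

In the other direction the error can grow with the number of factors, but only very slowly.

**Proposition 2.** *There is a universal constant $C_0\ge1$ such that, under Assumption 1, every EP fixed point satisfies*
$$\log Z-\log Z_{\rm EP}\le\Delta:=\frac{d_{\rm eff}}2\log\log\frac{eD}{d_{\rm eff}}+C_0\,d_{\rm eff},$$
*where $\Delta=0$ if $d_{\rm eff}=0$.*

The proof is in Appendix B.2. Since $\Delta$ is increasing in $d_{\rm eff}\in(0,D]$, we may replace $d_{\rm eff}$ by any upper bound not exceeding $D$.

Cunningham et al. (2011) identified redundant constraints as a source of error. The next example shows that they are the worst case.

**Example 2.** For an integer $L\ge1$, choose $a$ so that $\gamma$ conditioned on $[-a,a]$ has variance $L/(L+1)$. Equivalently,
$$\frac{2a\phi(a)}{2\Phi(a)-1}=\frac1{L+1},$$
so that $a^2\sim2\log L$ as $L\to\infty$. Take the prior $\mathcal N(0,L)$ and $L$ copies of the factor $\mathbf 1\{|x|\le a\}$.

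For $\ell_i(x)=x^2/(2L)$ we have $q=\mathcal N(0,L/(L+1))$ and all cavities equal $\gamma$, so this is a fixed point. We find
$$Z=2\Phi(a/\sqrt L)-1,\qquad Z_{\rm EP}=\frac{(1+1/L)^{L/2}(2\Phi(a)-1)^L}{\sqrt{L+1}}\le\sqrt{\frac e{L+1}}.$$
As $Z\sim2a\phi(0)/\sqrt L$, it follows that $Z/Z_{\rm EP}\ge c\sqrt{\log(e(L+1))}$ for all $L$. The product of $d$ copies has $D=dL$ and $d_{\rm eff}=dL/(L+1)$, and hence
$$\log Z-\log Z_{\rm EP}\ge\frac{d_{\rm eff}}2\log\log\frac{eD}{d_{\rm eff}}-C\,d_{\rm eff}.$$
Grouping the constraints on $k$ different coordinates into one factor gives the same example with sites of dimension $k$.

### 2.3 Gaussian probabilities, classification and the posterior mean

For the Gaussian probability of a polyhedron described by $n\ge d$ constraints, Propositions 1 and 2 give the bounds stated in the abstract. For a rectangle we have $n=d$, so $|\log Z-\log Z_{\rm EP}|\le Cd$ for every covariance matrix and however small $Z$ is.

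For a parametric model of fixed dimension with $n$ observations, the error is $O(\log\log n)$ uniformly over data sets. This is of lower order than the penalty $\frac d2\log n$ in the Bayesian information criterion.

**Example 3.** In Gaussian process classification $d=D=n$, $\Sigma_0$ is the kernel matrix $K$, and $0\le V_i''\le L$, with $L=1$ for the probit and $L=1/4$ for the logistic likelihood. The Cramér–Rao inequality for the $i$-th marginal of $p_i$ gives $\ell_i''\le L$. Thus $\Sigma_q^{-1}\preceq K^{-1}+LI$ and
$$d_{\rm eff}\le d_K:=\operatorname{tr}\big(K(K+L^{-1}I)^{-1}\big).$$
For every labelling of the data, the error in the log marginal likelihood is at most $\frac12d_K\log\log(en/d_K)+C_0d_K$.

The two bounds also locate the EP mean (see Appendix B.3).

**Proposition 3.** *Let $m_\pi,\Sigma_\pi$ be the mean and covariance of $\pi$. Under Assumption 1, every EP fixed point satisfies*
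$$|\Sigma_\pi^{-1/2}(m_q-m_\pi)|\le C(\sqrt\Delta+\Delta).$$

## 3 Convexity structure of the site free energy

### 3.1 Standard form

The quantities above are invariant under invertible affine changes of $x$ and of the argument of each $V_i$. We may therefore assume that $q=\gamma$ and $B_iB_i^\top=I$. Define
$$r_i=\frac{e^{\ell_i-V_i}}{\mathbb E_\gamma e^{\ell_i-V_i}},\qquad T_i=\nabla^2\ell_i,\qquad U_i(y)=-\log r_i(y)+\tfrac12y^\top T_iy.$$
The function $U_i$ differs from $V_i$ by an affine function, so it is convex. The law of $B_ix$ under $p_i$ is
$$\nu_i(y)=r_i(y)\gamma(y)=\gamma(0)\exp\big(-U_i(y)-\tfrac12y^\top(I-T_i)y\big),\tag{1}$$
and it is isotropic.

As the cavity is non-degenerate, $I-T_i\succ0$. The covariance of (1) is at most $(I-T_i)^{-1}$ by Lemma 2 below, so $T_i\succeq0$. Writing $\tau_i=\operatorname{tr}T_i<k_i$, we obtain
$$T:=\sum_iB_i^\top T_iB_i=I-\Sigma_0^{-1}\prec I,\qquad d_{\rm eff}=\operatorname{tr}T=\sum_i\tau_i.\tag{2}$$
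Finally, Definition 1 gives the identity on which the expansion of Opper et al. (2013) is based:
$$\pi(x)=\frac{Z_{\rm EP}}Z\,\gamma(x)\prod_ir_i(B_ix).\tag{3}$$

### 3.2 Convexity and comparison with log-concave distributions

By (3), Proposition 2 requires a lower bound on each $\mathbb E_\pi U_i(B_ix)$. We obtain it by passing through a function of the first two moments only.

Call $U:\mathbb R^k\to(-\infty,\infty]$ *admissible* if it is convex, lower semicontinuous and finite on some open set. Define
$$J_U(b,\Lambda;m,\Sigma)=-\log\int e^{-U(y)+b\cdot(y-m)-\frac12(y-m)^\top\Lambda(y-m)}dy-\tfrac12\operatorname{tr}(\Lambda\Sigma),$$
$$\mathcal F_U(m,\Sigma)=\mathcal H(\Sigma)+\sup_{b\in\mathbb R^k,\ \Lambda\succ0}J_U(b,\Lambda;m,\Sigma).$$
This is the contribution of one site to the EP free energy (Opper and Winther, 2005), with the supremum restricted to non-degenerate cavities.

**Proposition 4.** *For admissible $U$, $u\in\mathbb R^k$ and symmetric $M$, the function $t\mapsto\mathcal F_U(tu,e^{2tM})$ is convex. Consequently, at a fixed point in standard form, for all $m$ and all $\Sigma\succ0$,*
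$$\mathcal F_{U_i}(m,\Sigma)\ge\tfrac12\tau_i+\tfrac12\operatorname{tr}(T_i\log\Sigma).\tag{4}$$

The proof is in Appendix C.2. The statement is related to the (B)-theorem of Cordero-Erausquin et al. (2004), whose $L^2$ method we use, and to its extension to geometric means of covariances by Milman et al. (2026). Here $U$ has no symmetry, and the cavity precision need not commute with $M$. We handle the latter with the symmetric Stein kernel of Fathi (2019).

The second ingredient compares $\mathcal F_U$ with an expectation under a log-concave distribution, after the covariance has been shrunk.

**Proposition 5.** *There is a universal $s_0>0$ with the following property. Let $X$ be a log-concave random vector in $\mathbb R^k$ with mean $m$ and covariance $\Sigma\succ0$. For admissible $U$ and $0<s\le s_0$,*
$$\mathcal F_U(m,s\Sigma)\le\mathbb E\,U(X)+Ck\,e^{-c/s}.$$

The proof is in Appendix C.3. Together these results explain the double logarithm. By (4), shrinking the covariance costs $\frac12\tau_i\log(1/s)$, while the remainder in Proposition 5 is $O(\tau_i)$ once $1/s$ is of order $\log(ek_i/\tau_i)$.

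## 4 Discussion

We have determined the order of the worst-case error of the EP evidence on log-concave models. The two directions behave differently. Overestimation is limited by the effective dimension alone. Underestimation can grow with the number of factors, and repeated constraints achieve the largest possible growth.

Our results apply to every fixed point, and we have not addressed whether a given EP iteration reaches one. For smooth, nearly Gaussian posteriors, asymptotic analyses give much smaller errors than a worst-case bound can. The constant $C_0$ has not been optimised. The best constant multiplying $d_{\rm eff}$ in Proposition 1 lies between $0.07$ and $1/2$, and we do not know its value.

## A Preliminary results

This appendix states the results from the literature on which the proofs rely.

**Lemma 1** (Royen, 2014). *If $g_1,\dots,g_n$ are even log-concave functions, then $\mathbb E_\gamma\prod_ig_i\ge\prod_i\mathbb E_\gamma g_i$.*

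Royen's theorem concerns two symmetric convex sets. The form above follows by integrating over level sets and by induction.

**Lemma 2** (Hargé, 2004). *If $\xi$ has a log-concave density with respect to $\gamma$, then $\mathbb EF(\xi-\mathbb E\xi)\le\mathbb EF(G)$ for every convex $F$. In particular, a density proportional to $e^{-U(y)-y^\top\Lambda y/2}$ with $U$ convex and $\Lambda\succ0$ has covariance at most $\Lambda^{-1}$.*

**Lemma 3** (Fathi, 2019, Corollary 2.4). *Let $p=e^{-\Psi}$ be a centred density with $\Psi$ smooth and $\nabla^2\Psi\succeq I$. There is a field of symmetric matrices $0\preceq\Theta(x)\preceq I$ such that $\mathbb E_p[x\cdot w]=\mathbb E_p\operatorname{tr}(\Theta\nabla w)$ for all smooth vector fields $w$ with $w,\nabla w\in L^2(p)$. In particular, $\mathbb E_p\Theta=\operatorname{Cov}(p)$.*

**Lemma 4** (see Cordero-Erausquin et al., 2004). *For $p$ as in Lemma 3, the functions $p^{-1}\nabla\cdot(p\nabla g)$ with $g\in C_c^\infty$ are dense in the mean-zero subspace of $L^2(p)$.*

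**Lemma 5** (Letwin, 2026; see also Gao et al., 2026, Theorem 2.2). *If $Y$ is isotropic and log-concave, then $\operatorname{Var}(Y^\top MY)\le8\|M\|^2$ for every symmetric $M$.*

For $M=\mathbb E[Y_iYY^\top]$, Lemma 5 gives $\|M\|^2=\operatorname{Cov}(Y_i,Y^\top MY)\le\sqrt8\|M\|$, that is,
$$\sum_{j,l}(\mathbb EY_iY_jY_l)^2\le8\quad\text{for every }i.\tag{5}$$
We use only (5), and only in the dimensions $k_i$. For sites of bounded dimension, classical moment bounds give (5) with another constant, so Lemma 5 is not needed in that case.

We also use two standard facts:

- If log-concave densities converge weakly to a density, they converge almost everywhere (Cule and Samworth, 2010).
- If $BB^\top=I$ and $\Sigma\succ0$, then $\log(B\Sigma B^\top)\succeq B(\log\Sigma)B^\top$ (Davis, 1957).

## B Bounds on the evidence

Throughout this appendix the fixed point is in the standard form of Section 3.1.

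### B.1 Proof of Proposition 1

We need a correlation inequality without symmetry. For $b=0$ the following lemma is due to Nakamura and Tsuji (2025). We adapt their doubling argument, which goes back to Ball, to allow a linear tilt.

**Lemma 6.** *Let $h_1,\dots,h_n$ be log-concave functions such that each $h_i\gamma$ is a centred probability density on $\mathbb R^d$. Then, for every $b\in\mathbb R^d$,*
$$\mathcal I(h,b):=\mathbb E_\gamma\Big[e^{b\cdot x}\prod_ih_i(x)\Big]\ge1.$$

*Proof.* Define
$$(\mathcal Dh_i)(u)=\mathbb E\Big[h_i\Big(\frac{u+G}{\sqrt2}\Big)h_i\Big(\frac{u-G}{\sqrt2}\Big)\Big].$$
This function is log-concave by Prékopa's theorem. Moreover, $(\mathcal Dh_i)\gamma$ is the law of $(\xi+\xi')/\sqrt2$ for independent $\xi,\xi'\sim h_i\gamma$.

Write $\mathcal I(h,b)^2$ as an integral over $(x,x')$ and substitute $x=(u+v)/\sqrt2$, $x'=(u-v)/\sqrt2$. For fixed $u$, the product $h_i(x)h_i(x')$ is even and log-concave in $v$. Applying Lemma 1 in $v$ gives
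$$\mathcal I(h,b)^2\ge\mathcal I(\mathcal Dh,\sqrt2b).$$
After $j$ iterations,
$$\mathcal I(h,b)^{2^j}\ge e^{-2^{j/2}|b|}\int_{|x|\le1}\prod_i(\mathcal D^jh_i)\,d\gamma.$$
By the central limit theorem, each $(\mathcal D^jh_i)\gamma$ converges weakly, and hence almost everywhere, to a non-degenerate Gaussian density. By Fatou's lemma the last integral is bounded away from zero for large $j$. Taking $2^j$-th roots and letting $j\to\infty$ proves the claim. ∎

Let $\eta_i=\mathrm{KL}(p_i\|q)=\mathbb E_{\nu_i}\log r_i$. Since $\nu_i$ is isotropic, $\mathbb E_{\nu_i}U_i=\tau_i/2-\eta_i$.

Fix $\alpha\in(0,1]$ and let $b_i$ minimise $z_i(b)=\mathbb E_\gamma e^{-\alpha U_i(y)+b\cdot y}$. A minimiser exists because $0$, the mean of $\nu_i$, lies in the interior of the domain of $U_i$. By the first order condition, the functions
$$h_i(x)=\frac{e^{-\alpha U_i(B_ix)+b_i\cdot B_ix}}{z_i(b_i)}$$
satisfy the hypotheses of Lemma 6. Jensen's inequality under $\nu_i$ gives
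$$\log z_i(b_i)=\log\mathbb E_{\nu_i}\Big[\frac{e^{-\alpha U_i+b_i\cdot y}}{r_i}\Big]\ge-\alpha\,\mathbb E_{\nu_i}U_i-\eta_i=-\frac{\alpha\tau_i}2-(1-\alpha)\eta_i.$$
Put $U(x)=\sum_iU_i(B_ix)$. Lemma 6 with the tilt $b-\sum_iB_i^\top b_i$ now shows that, for every $b$,
$$\log\mathbb E_\gamma e^{b\cdot x-\alpha U(x)}\ge-\frac{\alpha\,d_{\rm eff}}2-(1-\alpha)\eta.\tag{6}$$

By (3), $Z/Z_{\rm EP}=\mathbb E_\gamma e^{-U+x^\top Tx/2}\ge\mathbb E_\gamma e^{-U}$. Taking $\alpha=1$ and $b=0$ in (6) proves the first bound.

For $\alpha<1$, set $\theta=(1-\alpha)/\alpha$. Hölder's inequality gives
$$\mathbb E_\gamma e^{-\alpha U}=\mathbb E_\gamma\Big[\big(e^{-U+x^\top Tx/2}\big)^\alpha\big(e^{-x^\top Tx/(2\theta)}\big)^{1-\alpha}\Big]\le\Big(\frac Z{Z_{\rm EP}}\Big)^\alpha\det(I+T/\theta)^{-(1-\alpha)/2}.$$
Combining this with (6) and using $\log(1+x)\ge x-x^2/2$ for $x\ge0$,
$$\log\frac{Z_{\rm EP}}Z\le\theta\eta+\frac12\big(\operatorname{tr}T-\theta\log\det(I+T/\theta)\big)\le\theta\eta+\frac{\operatorname{tr}T^2}{4\theta}.$$
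The infimum over $\theta>0$ is $\sqrt{\eta\operatorname{tr}T^2}$, and $\operatorname{tr}T^2\le d_{\rm eff}$ by (2). ∎

### B.2 Proof of Proposition 2

Let $X\sim\pi$. Taking logarithms and expectations in (3),
$$\log\frac Z{Z_{\rm EP}}=\sum_i\mathbb E\log r_i(B_iX)-\mathrm{KL}(\pi\|\gamma).\tag{7}$$
All terms are finite, since $\pi$ is log-concave and each $U_i$ has an affine minorant.

The vector $B_iX$ is log-concave with covariance $B_i\Sigma_\pi B_i^\top$. Proposition 5 and (4) give, for $s\le s_0$,
$$\mathbb EU_i(B_iX)\ge\frac{\tau_i}2+\frac12\operatorname{tr}\big(T_i\log(B_i\Sigma_\pi B_i^\top)\big)-\frac{\tau_i}2\log\frac1s-Ck_ie^{-c/s}.$$
If $\tau_i>0$, choose $s=\min(s_0,c)/\log(ek_i/\tau_i)$. The two subtracted terms then sum to at most
$$\varepsilon_i:=\frac{\tau_i}2\log\log\frac{ek_i}{\tau_i}+C_0\tau_i$$
for a universal $C_0\ge1$. If $\tau_i=0$, let $s\to0$ and set $\varepsilon_i=0$.

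Define $\Omega=\Sigma_\pi-I-\log\Sigma_\pi+m_\pi m_\pi^\top\succeq0$. Using $\log r_i=-U_i+\frac12y^\top T_iy$, Davis's inequality and $T_i\succeq0$, we obtain
$$\mathbb E\log r_i(B_iX)\le\tfrac12\operatorname{tr}(B_i^\top T_iB_i\,\Omega)+\varepsilon_i.$$
By (2), the traces sum to
$$\tfrac12\operatorname{tr}(T\Omega)\le\tfrac12\operatorname{tr}\Omega=\mathrm{KL}(\mathcal N(m_\pi,\Sigma_\pi)\|\gamma)\le\mathrm{KL}(\pi\|\gamma),$$
where the last step holds because Gaussians maximise entropy for a given covariance. Thus (7) is at most $\sum_i\varepsilon_i$.

The function $w\mapsto\log\log(ew)$ is concave and increasing on $[1,\infty)$. Jensen's inequality with weights $\tau_i/d_{\rm eff}$ gives $\sum_i\varepsilon_i\le\Delta$. ∎

### B.3 Proof of Proposition 3

Recall that $m_q=0$. By (3), by (6) with $\alpha=1$ and by Proposition 2,
$$\mathbb Ee^{b\cdot X}\ge\frac{Z_{\rm EP}}Ze^{-d_{\rm eff}/2}\ge e^{-2\Delta}\qquad\text{for all }b.$$
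Suppose that $\rho=|\Sigma_\pi^{-1/2}m_\pi|>0$ and set $w=-\Sigma_\pi^{-1}m_\pi/\rho$. Then $w\cdot X=Y-\rho$, where $Y$ is real, isotropic and log-concave. Such a variable satisfies $\mathbb Ee^{tY}\le e^{Ct^2}$ for $0<t\le c$.

Taking $b=tw$ gives $\rho\le2\Delta/t+Ct$. We choose $t=\min(c,\sqrt\Delta)$, or let $t\to0$ if $\Delta=0$. ∎

## C Auxiliary results for Section 3

### C.1 Elementary properties of $\mathcal F_U$

The Gibbs inequality $-\log\int e^{-\Psi}\le\mathbb E_p\Psi-\mathcal H(p)$ shows that
$$\mathcal F_U(m,\Sigma)\le\mathbb E_pU-\mathcal H(p)+\mathcal H(\Sigma)\quad\text{if }p\text{ has mean }m\text{ and }\operatorname{Cov}(p)\preceq\Sigma.\tag{8}$$
A change of variables shows that, for an invertible affine map $\mathcal A(y)=Ay+a$,
$$\mathcal F_U(\mathcal A(m),A\Sigma A^\top)=\mathcal F_{U\circ\mathcal A}(m,\Sigma).\tag{9}$$

Call $U$ *regular* if it is finite, convex, smooth and Lipschitz. Every admissible $U$ is a pointwise limit of regular functions $U^{(j)}\le U$ with a common affine minorant. To construct them, take $\inf_z\{U(z)+j|y-z|\}$ for large $j$, mollify at radius $j^{-2}$ and subtract $1/j$.

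By dominated convergence, $J_{U^{(j)}}\to J_U$ pointwise. Since also $J_{U^{(j)}}\le J_U$, we have $\mathcal F_{U^{(j)}}\to\mathcal F_U$ pointwise. It therefore suffices to prove the convexity in Proposition 4, and Proposition 5, for regular $U$.

### C.2 Proof of Proposition 4

The main step is a variance inequality in which the matrix need not be symmetric.

**Lemma 7.** *Let $p=e^{-\Psi}$ be as in Lemma 3. For every square matrix $N$ and every vector $u$,*
$$\operatorname{Var}_p\big(x\cdot(Nx+u)\big)\le|u|^2+2\,\mathbb E_p|Nx|^2.$$

*Proof.* By continuity we may assume that $N$ is invertible. Set $S=(N^\top N)^{-1}$, so that $O=NS^{1/2}$ is orthogonal. For $g\in C_c^\infty$ put
$$v=S\nabla g,\qquad H=S^{1/2}(\nabla^2g)S^{1/2},\qquad\psi=-p^{-1}\nabla\cdot(pv).$$
By Lemma 4 and a linear change of variables, these functions $\psi$ are dense in the mean-zero subspace of $L^2(p)$. For $f(x)=x\cdot(Nx+u)$ we thus have
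$$\operatorname{Var}_pf=\sup_g\big\{2\,\mathbb E_p[f\psi]-\mathbb E_p\psi^2\big\}.$$

Integration by parts gives $\mathbb E_p[f\psi]=\mathbb E_p[\nabla f\cdot v]$ and
$$\mathbb E_p\psi^2=\mathbb E_p\operatorname{tr}\big((\nabla v)^2\big)+\mathbb E_p[v^\top\nabla^2\Psi\,v]\ge\mathbb E_p\|H\|^2+\mathbb E_p|v|^2.$$
Since $\nabla f=Nx+u+N^\top x$,
$$2\,\mathbb E_p[f\psi]-\mathbb E_p\psi^2\le\mathbb E_p\big[2(Nx+u)\cdot v-|v|^2\big]+\mathbb E_p\big[2x\cdot Nv-\|H\|^2\big].$$
The first expectation is at most $\mathbb E_p|Nx+u|^2=\mathbb E_p|Nx|^2+|u|^2$.

For the second, the Jacobian of $Nv$ is $OHS^{-1/2}$. By Lemma 3 this expectation equals
$$\mathbb E_p\big[2\operatorname{tr}(S^{-1/2}\Theta OH)-\|H\|^2\big]\le\mathbb E_p\|S^{-1/2}\Theta\|^2=\mathbb E_p\operatorname{tr}(N^\top N\Theta^2).$$
As $\Theta^2\preceq\Theta$ and $\mathbb E_p\Theta=\operatorname{Cov}(p)$, this is at most $\mathbb E_p|Nx|^2$. ∎

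**Convexity.** Let $U$ be regular and $\Sigma_t=e^{2tM}$. The term $\mathcal H(\Sigma_t)$ is affine in $t$. For $\varepsilon>0$ define
$$g_\varepsilon(t)=\sup_{b,\ \Lambda\succ0}\Big\{J_U(b,\Lambda;tu,\Sigma_t)-\frac\varepsilon2\big(\operatorname{tr}(\Lambda\Sigma_t)-\log\det(\Lambda\Sigma_t)-k\big)\Big\}.$$
The penalty is non-negative, so $g_\varepsilon$ increases to $\sup J_U$ as $\varepsilon\downarrow0$. It is enough to show that $g_\varepsilon$ is convex.

For $t$ in a bounded interval and $|v|\le1$, the Gibbs inequality with $p=\mathcal N(tu+v,\Sigma_t)$ gives
$$J_U\le K-b\cdot v+\tfrac12v^\top\Lambda v,$$
with $K$ independent of $t,v,b,\Lambda$. Taking $v=0$, the penalty confines near-optimal $\Lambda$ to a compact set of positive definite matrices. Taking $v=b/|b|$ then bounds $b$. Hence the supremum is attained and $g_\varepsilon$ is continuous.

We claim that at every point $g_\varepsilon$ is touched from below by a smooth function with non-negative second derivative at that point. This implies convexity: for $\zeta>0$, the difference between $g_\varepsilon(t)+\zeta t^2$ and an affine function can then have no local maximum.

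The change of variables $y\mapsto e^{-t_*M}(y-t_*u)$ reduces the claim at $t_*$ to the claim at $0$, with a new regular $U$ and a new $u$. Let $(b,\Lambda)$ be a maximiser at $t=0$ and let $p\propto e^{-U+b\cdot y-y^\top\Lambda y/2}$. The first order conditions say that $p$ is centred with covariance
$$\Gamma=(1+\varepsilon)I-\varepsilon\Lambda^{-1}.$$

Let $\varphi(t)$ be the objective at time $t$ evaluated at $(b,\Lambda_t)$, where $\Lambda_t=e^{-tM}\Lambda e^{-tM}$. Then $\varphi\le g_\varepsilon$, with equality at $0$. The trace and determinant of $\Lambda_t\Sigma_t$ are constant. Up to an affine function of $t$, therefore,
$$\varphi(t)=-\log\int\exp\Big(-U(y)+b\cdot y-\tfrac12\big|\Lambda^{1/2}e^{-tM}(y-tu)\big|^2\Big)dy.$$
Differentiating twice,
$$\varphi''(0)=u^\top\Lambda u+\operatorname{tr}(M\Lambda M\Gamma)+\operatorname{tr}(\Lambda M^2\Gamma)-\operatorname{Var}_p\big(y^\top\Lambda(My+u)\big).$$
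Apply Lemma 7 to the law of $\Lambda^{1/2}y$, with matrix $\Lambda^{1/2}M\Lambda^{-1/2}$ and vector $\Lambda^{1/2}u$. It bounds the variance by $u^\top\Lambda u+2\operatorname{tr}(M\Lambda M\Gamma)$. Thus
$$\varphi''(0)\ge\operatorname{tr}(\Lambda M^2\Gamma)-\operatorname{tr}(M\Lambda M\Gamma)=\varepsilon\big(\operatorname{tr}(M\Lambda M\Lambda^{-1})-\operatorname{tr}M^2\big).$$
In an eigenbasis of $\Lambda$, the last bracket is $\frac12\sum_{i,j}M_{ij}^2(\lambda_i/\lambda_j+\lambda_j/\lambda_i-2)\ge0$. This proves the claim.

**Proof of (4).** Take $\Lambda=I-T_i$ and $b=-\Lambda m$ in the definition of $\mathcal F_{U_i}$. Using (1) and $\mathcal H(I)+\log\gamma(0)=k_i/2$, we get
$$\mathcal F_{U_i}(m,\Sigma)\ge\tfrac12\big(k_i+\log\det\Sigma-\operatorname{tr}(\Lambda\Sigma)-m^\top\Lambda m\big).$$
At $(0,I)$ the right-hand side is $\tau_i/2$, and equality holds by (8) with $p=\nu_i$.

Along the curve $(tm,\Sigma^t)$, the right-hand side has derivative $\frac12\operatorname{tr}(T_i\log\Sigma)$ at $t=0$, while the left-hand side is convex. The left-hand side therefore lies above the line $\frac12\tau_i+\frac t2\operatorname{tr}(T_i\log\Sigma)$. Setting $t=1$ gives (4). ∎

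### C.3 Proof of Proposition 5

We first compare a log-concave vector with a small Gaussian in convex order, up to an error in mean square. The comparison through stochastic localisation follows Eldan and Lehec (2014) and Bizeul and Klartag (2025). The iteration over time scales adapts an idea of Guan (2024).

**Lemma 8.** *There is a universal $t_0>0$ with the following property. Let $X$ be isotropic, log-concave and compactly supported in $\mathbb R^k$, and let $0<t\le t_0$. There are centred random vectors $X',Y$ such that*

1. *$\mathbb EF(X')\le\mathbb EF(X)$ for every convex $F$;*
2. *$\mathbb EF(\sqrt t\,G/2)\le\mathbb EF(Y)$ for every convex $F$ with Lipschitz gradient;*
3. *$\mathbb E|X'-Y|^2\le Ckt\,e^{-c/t}$.*

*Proof.* Stochastic localisation (Eldan, 2013; Lee and Vempala, 2017) provides a martingale $(\omega_t)_{t\ge0}$ of log-concave distributions, started at the law of $X$ and with the same support. Its mean $a_t$ and covariance $A_t$ satisfy $0\prec A_t\preceq I/t$ and
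$$da_t=A_t\,dW_t,\qquad dA_t=\int(x-a_t)(x-a_t)^\top\big((x-a_t)\cdot dW_t\big)\,\omega_t(dx)-A_t^2\,dt,$$
where $W$ is a Brownian motion. Let $\lambda_i=1+z_i$ be the eigenvalues of $A_t$ and define
$$E(t,r)=\frac1k\,\mathbb E\sum_i(|z_i|-r)_+^2.$$
We will show that $E(t,\frac12)\le Ce^{-c/t}$ for $t\le t_0$.

*A test function.* Fix $0<r\le\frac12$ and $\beta\ge4/r$. Let $f$ be the even $C^2$ function with
$$f(0)=e^{-\beta r},\qquad f''(z)=\beta^2\min\{1,e^{\beta(|z|-r)}\}.$$
For $|z|\le r$ we have $f(z)=e^{-\beta r}(e^{\beta|z|}-\beta|z|)$, which lies between $\frac12e^{\beta(|z|-r)}$ and $e^{\beta(|z|-r)}$. Beyond $r$ the function is quadratic. It follows that
$$f''\le2\beta^2f,\qquad\frac{\beta^2}2(|z|-r)_+^2\le f(z)\le e^{-\beta r/4}+3\beta^2\big(|z|-\tfrac r2\big)_+^2.\tag{10}$$
For the last inequality, the first term suffices when $|z|\le3r/4$. Otherwise $w=\beta(|z|-r/2)\ge1$ and $f\le1+w+w^2/2\le3w^2$.

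*One time scale.* Let $\mathcal E(t)=\mathbb E\sum_if(z_i)$. Let $y_{ijl}$ be the third moments of $A_t^{-1/2}(x-a_t)$ under $\omega_t$, in an eigenbasis of $A_t$. Itô's formula gives
$$\mathcal E'(t)=\mathbb E\Big[\frac12\sum_{i,j,l}y_{ijl}^2\,\lambda_i\lambda_j\lambda_l\,\frac{f'(z_i)-f'(z_j)}{z_i-z_j}-\sum_i\lambda_i^2f'(z_i)\Big],$$
where the quotient is $f''(z_i)$ if $z_i=z_j$.

The function $g(z)=(1+|z|)^3f''(z)$ increases with $|z|$. The coefficient of $y_{ijl}^2$ in the triple sum is therefore at most $g(z_i)+g(z_j)+g(z_l)$. By (5), the triple sum is at most $24\sum_ig(z_i)$. The remaining estimates follow from (10):

- If $|z_i|\le1$, then $g(z_i)\le16\beta^2f(z_i)$.
- If $z_i>1$, then $1+z_i\le\min\{1/t,\,4(z_i-r)\}$, so $g(z_i)\le32f(z_i)/t$.
- The term $-\lambda_i^2f'(z_i)$ is positive only if $-1<z_i<0$, and then it is at most $f''(z_i)\le2\beta^2f(z_i)$.

Hence $\mathcal E'(t)\le400(\beta^2+1/t)\,\mathcal E(t)$. Integrating over $[t/32,t]$ and using (10) again,
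$$E(t,r)\le C_1e^{400\beta^2t}\big(e^{-\beta r/4}+E(t/32,r/2)\big),\qquad C_1=6\cdot32^{400}.\tag{11}$$

*Iteration.* Fix $\beta\ge8$ and apply (11) with $t_j=32^{-j}t$, $r_j=2^{-j-1}$ and $\beta_j=4^j\beta$. As $\sum_j\beta_j^2t_j=2\beta^2t$, for every $J$ we obtain
$$E(t,\tfrac12)\le e^{800\beta^2t}\Big(\sum_{j\ge0}C_1^{j+1}e^{-\beta2^j/8}+C_1^JE(t_J,r_J)\Big).$$

Since $X$ has compact support, $A_t$ and the coefficients of its equation are bounded. The Burkholder–Davis–Gundy and Markov inequalities give, for every $p\ge2$,
$$E(t_J,r_J)\le K_{X,p}(\sqrt{t_J}/r_J)^p=O(8^{-Jp/2}).$$
Taking $p$ large shows that $C_1^JE(t_J,r_J)\to0$. The series is at most $Ce^{-\beta/8}$. We choose $\beta=1/(12800\,t)$, which is at least $8$ when $t\le t_0:=1/102400$. This yields $E(t,\frac12)\le Ce^{-c/t}$.

*The coupling.* Let $\tilde A_v$ be obtained from $A_v$ by raising all eigenvalues below $\frac12$ to $\frac12$. Set
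$$X'=a_t,\qquad Y_v=\int_0^v\tilde A_w\,dW_w,\qquad Y=Y_t.$$
Property 1 is Jensen's inequality. Property 3 follows from the Itô isometry, since $\mathbb E\|\tilde A_v-A_v\|^2\le kE(v,\frac12)$.

For property 2, let $F_v(y)=\mathbb EF(y+\frac12\sqrt{t-v}\,G)$, which is convex in $y$. The drift of $F_v(Y_v)$ is $\frac12\operatorname{tr}\big((\tilde A_v^2-\frac14I)\nabla^2F_v\big)\ge0$. Hence $F_0(0)\le\mathbb EF(Y_t)$. ∎

We now turn the mean-square error into an entropy bound. By (9) and Appendix C.1, we may assume that $X$ is isotropic and $U$ is regular. Subtracting a constant, we take $U(0)=0$. We may also assume that $X$ has compact support: conditioning on a large ball and restoring isotropy changes $\mathbb EU(X)$ arbitrarily little, as $U$ is Lipschitz.

**Step 1: a path of centred distributions.** For $r>0$ let $U_r(x)=U(rx)$ and
$$\sigma(r)=\max_b\big\{-\log\mathbb Ee^{-U_r(G)+b\cdot G}\big\}.$$
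The maximiser $b_r$ is unique, and it is continuously differentiable in $r$ by the implicit function theorem. The density $\varrho_r\propto e^{-U_r+b_r\cdot x}\gamma$ is centred, and
$$\sigma(r)=\mathbb E_{\varrho_r}U_r+\mathrm{KL}(\varrho_r\|\gamma).$$
By Jensen's inequality $0\le\sigma(r)\le\mathbb EU(rG)$, so $\sigma(0+)=0$.

For $\xi\sim\varrho_r$, differentiation and integration by parts give
$$\delta(r):=r\sigma'(r)=\mathbb E[\xi\cdot\nabla U_r(\xi)]=k-\mathbb E|\xi|^2.$$
Lemma 2 shows that $\operatorname{Cov}(r\xi)\preceq r^2I$. Applying (8) to the law of $r\xi$,
$$\mathcal F_U(0,r^2I)\le\sigma(r)+\tfrac12\delta(r).\tag{12}$$

**Step 2: a bound on $\delta(r)$.** Fix $r$. For $v\in\mathbb R^k$ let $\tilde U(x)=U_r(x)+v\cdot x$, and consider its Moreau envelope
$$F(y)=\min_z\big\{\tilde U(z)+\tfrac12|z-y|^2\big\},$$
with minimiser $P(y)$. The function $F$ is convex, $\nabla F(y)=y-P(y)$ is Lipschitz, and $\tilde U(P(y))\le F(y)$.

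As a function of $v$, the quantity $\mathbb EF(2\xi+G)$ is concave, has gradient $\mathbb EP(2\xi+G)$, and tends to $-\infty$ as $|v|\to\infty$. We choose $v$ to be a maximiser. Then $\mathbb EP(2\xi+G)=0$, and Jensen's inequality gives
$$\mathbb EF(2\xi+G)\ge\tilde U(0)=0.\tag{13}$$

Let $R(x)=\mathbb E\nabla F(2x+G)$. Then $2x-R(x)=\mathbb EP(2x+G)$ and $\mathbb ER(\xi)=0$. By convexity of $\tilde U$,
$$\nabla\tilde U(x)\cdot(x-R(x))\le\tilde U(2x-R(x))-\tilde U(x)\le\mathbb EF(2x+G)-\tilde U(x).$$
Since $\xi$ is centred, $\mathbb E\tilde U(\xi)\ge0$ and $\mathbb E[\xi\cdot\nabla\tilde U(\xi)]=\delta(r)$. Therefore
$$\delta(r)\le\mathbb EF(2\xi+G)+\mathbb E[\nabla\tilde U(\xi)\cdot R(\xi)].$$

We integrate the last term by parts under $\varrho_r$. The linear terms of the potential drop out because $\mathbb ER(\xi)=0$, leaving
$$\mathbb E[\nabla\tilde U(\xi)\cdot R(\xi)]=\mathbb E[\nabla\cdot R(\xi)]-\mathbb E[\xi\cdot R(\xi)].$$
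The field $R$ is the gradient of a convex function, so $\mathbb E[\xi\cdot R(\xi)]=\mathbb E[\xi\cdot(R(\xi)-R(0))]\ge0$. Gaussian integration by parts and convexity of $F$ give
$$\nabla\cdot R(x)=2\,\mathbb E[G\cdot\nabla F(2x+G)]\le2\,\mathbb E\big[F(2x+2G)-F(2x+G)\big].$$
Collecting these bounds, and then using (13) and Lemma 2,
$$\delta(r)\le2\,\mathbb EF(2\xi+2G)-\mathbb EF(2\xi+G)\le2\,\mathbb EF(\sqrt8\,G).\tag{14}$$

**Step 3: integration along the path.** Let $s\le s_0:=t_0/800$. For $0<r\le\sqrt s$ put
$$\theta=\frac15\Big(\frac r{\sqrt s}\Big)^{1/2},\qquad t=\frac{32r^2}{\theta^2}=800\,r\sqrt s\le t_0.$$
Take $X',Y$ from Lemma 8 at time $t$. Since $(\theta/r)\sqrt t/2=\sqrt8$ and $X'$ is centred,
$$\mathbb EF(\sqrt8\,G)\le\mathbb EF\Big(\frac\theta rY\Big)\le\mathbb EU(\theta X')+\frac{\theta^2}{2r^2}\mathbb E|X'-Y|^2\le\theta\,\mathbb EU(X)+Cke^{-c/t}.$$
The last step uses $U(\theta x)\le\theta U(x)$, which holds because $U(0)=0$. By (14),
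$$\delta(r)\le\frac25\Big(\frac r{\sqrt s}\Big)^{1/2}\mathbb EU(X)+Ck\,e^{-c/(r\sqrt s)}.$$
Finally, (12) gives
$$\mathcal F_U(0,sI)\le\int_0^{\sqrt s}\delta(r)\frac{dr}r+\frac12\delta(\sqrt s)\le\Big(\frac45+\frac15\Big)\mathbb EU(X)+Ck\,e^{-c/s},$$
where we used $\int_0^{\sqrt s}e^{-c/(r\sqrt s)}\,dr/r\le(s/c)e^{-c/s}$. ∎
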